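# A Direct Proof of the Gittins Index Theorem for Discounted Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Gittins index theorem for finitely many independent Markov bandits with bounded rewards, geometric discounting and arbitrary measurable state spaces. When discounting is replaced by random termination, moving some plays of one bandit to the front changes the payoff by sums whose means are bounded by the definition of the index. No stopping problem has to be solved, and no formula for the optimal value is needed. The same comparison gives sharp upper and lower bounds on the suboptimality of any policy.

*Key words and phrases.* Multiarmed bandit problem, Gittins index, random termination, coupling.

## 1. The bandit problem and the index theorem

A gambler has $n$ bandits and must play one of them at each epoch $t=0,1,\ldots$. Bandit $j$ has a state $x_j$ in an arbitrary measurable space. Playing it produces a reward and a new state for that bandit. Given the past, their joint law depends, measurably, on $x_j$ alone. The other bandits do not move. Rewards are uniformly bounded and may have either sign, and $r_j(x_j)$ denotes the mean reward.

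A policy $\pi$ chooses the bandit $j(t)$ to be played at epoch $t$. It may use the whole observed history and may randomize. For a fixed $0<\beta<1$, its value from the initial state $x=(x_1,\ldots,x_n)$ is

$$V_\pi(x)=E_\pi\sum_{t\ge0}\beta^t\,r_{j(t)}\big(x_{j(t)}(t)\big).\tag{1}$$

Let $X_j(0)=x_j,X_j(1),\ldots$ be the states of bandit $j$ under repeated play, and put

$$\gamma_j(x_j)=\sup_{\sigma}\frac{E\sum_{k<\sigma}\beta^k r_j(X_j(k))}{E\sum_{k<\sigma}\beta^k},\tag{2}$$

where $\sigma$ ranges over the stopping times of $X_j$ with $1\le\sigma\le\infty$. The *Gittins index* is $G_j=\gamma_j/(1-\beta)$. The denominator in (2) lies between $1$ and $1/(1-\beta)$. Hence $\gamma_j(x_j)$ is also the largest $c$ for which $\sup_\sigma E\sum_{k<\sigma}\beta^k(r_j(X_j(k))-c)\ge0$, which is the fair charge of Weber (1992).

The following theorem is due to Gittins and Jones (1974).

**THEOREM 1.** *In the model above, a policy is optimal from a given initial state if and only if, with probability one, every bandit it plays has greatest Gittins index at the time of the play. Ties may be broken in any way.*

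Section 2 contains the whole proof. Section 3 identifies its debts to earlier proofs and the steps that it removes. Section 4 gives the suboptimality bounds.

## 2. Optimality of the index policy

The idea is to shift the rewards so that the greatest index is zero. Then no initial run of plays of any bandit has positive expected reward, while the best bandit has a run that is as nearly free as we please. Making that run first will deprive a policy of nothing except initial runs.

We begin with the usual reduction to a single decision, as in Blackwell (1965). Let $P_j$ be the transition operator for a play of bandit $j$. The map $f\mapsto\max_j(r_j+\beta P_jf)$ is a contraction on the bounded measurable functions of $x$. Let $V$ be its fixed point and put $D_j=V-r_j-\beta P_jV$, so that $\min_jD_j=0$. Substituting for $r_j$ in (1) and telescoping gives

$$V(x)-V_\pi(x)=E_\pi\sum_{t\ge0}\beta^tD_{j(t)}(x(t)).\tag{3}$$

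Thus $V$ is the optimal value, attained by always playing the first $j$ with $D_j=0$. A policy is optimal exactly when $D_{j(t)}(x(t))=0$ almost surely for all $t$. The best value among policies that start with bandit $j$ is $V(x)-D_j(x)$, and it is attained by a nonrandomized policy that looks only at states. Only policies of this kind occur in the rest of this section.

**PROOF OF THEOREM 1.** Fix $x$ and write $\gamma_j=\gamma_j(x_j)$. We must show that $D_j(x)=0$ if and only if $\gamma_j$ is greatest. Subtracting a constant from all rewards lowers every $\gamma_j$ by that constant and leaves every $D_j$ unchanged. We may therefore assume that

$$\max_j\gamma_j=0.$$

Draw the sequences $X_1,\ldots,X_n$ independently in advance, to be revealed one term per play. Independently of these and of one another, draw *lifetimes* $N_1,\ldots,N_n$ with $P(N_j>k)=\beta^k$ for $k\ge0$. Call the $N_j$th play of bandit $j$ *fatal*.

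The gambler does not see the lifetimes and plays forever. He is paid the mean rewards, undiscounted, up to and including his first fatal play, and nothing afterwards. Given the state sequences, his first $t$ plays are all nonfatal with probability $\beta^t$. So his total payment $Y_\pi$ has mean $V_\pi(x)$. Write $a\wedge b=\min(a,b)$ and

$$S_j(m)=\sum_{k<m\wedge N_j}r_j(X_j(k)),\qquad 0\le m\le\infty.$$

Call a random variable $\tau\in\{0,1,\ldots,\infty\}$ a *$j$-time* if, for each $k$, the event $\{\tau>k\}$ is determined by $X_j(0),\ldots,X_j(k)$ together with the state sequences and lifetimes of the *other* bandits. We need two remarks.

**REMARK 1.** If $\tau$ is a $j$-time, then

$$ES_j(\tau)=E\sum_{k<\tau}\beta^kr_j(X_j(k))\le\gamma_j\,E\sum_{k<\tau}\beta^k\le\gamma_j\,P(\tau\ge1)\le0.\tag{4}$$

The equality holds because $N_j$ is independent of $(\tau,X_j)$. Conditionally on the other bandits, $\tau$ is either identically zero or a stopping time admitted in (2), which gives the first inequality. The others follow from $\gamma_j\le0$.

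**REMARK 2.** Let $\tau_j$ count the plays of $j$ under $\pi$ that are not preceded by a fatal play of another bandit. This is a $j$-time: to decide whether $\tau_j>k$, run $\pi$ until it either calls for the $(k+1)$st play of $j$ or makes a fatal play of another bandit. The paid plays of $j$ are its first $\tau_j\wedge N_j$, so

$$Y_\pi=\sum_jS_j(\tau_j).$$

Now take any bandits $i$ and $\ell$, possibly equal, and any stopping time $\sigma\ge1$ of $X_i$. Let $\pi$ be a best policy among those that start with $\ell$. Define a policy $\pi'$ that first makes a *trial* of $\sigma$ plays of bandit $i$. If the trial ends, $\pi'$ then follows $\pi$ from its beginning. Whenever $\pi$ calls for a play already made in the trial, $\pi'$ reads off the recorded outcome and passes at once to the next instruction.

Let $B=\{N_i\le\sigma\}$ be the event that the trial contains a fatal play. Put $\rho_i=\tau_i\wedge\sigma$. For $j\ne i$, put $\rho_j=\tau_j$ on $B$ and $\rho_j=0$ off $B$. Then

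$$Y_{\pi'}=Y_\pi+S_i(\sigma)-\sum_jS_j(\rho_j).\tag{5}$$

Indeed, on $B$ we have $Y_{\pi'}=S_i(\sigma)$, and $S_j(\rho_j)=S_j(\tau_j)$ for every $j$ (for $j=i$, because $\sigma\ge N_i$). Off $B$, the two policies have the same first fatal play. So $\pi'$ is paid for the trial, and then for all the paid plays of $\pi$ except the first $\tau_i\wedge\sigma$ plays of $i$. This proves (5).

Each $\rho_j$ is a $j$-time, because $\sigma$ is a stopping time of $X_i$ and $B$ depends on bandit $i$ alone. By (4), every $ES_j(\rho_j)$ is at most zero. Moreover, $\rho_\ell\ge1$ on $B$, and $P(B)\ge P(N_i=1)=1-\beta$, so (4) gives $ES_\ell(\rho_\ell)\le(1-\beta)\gamma_\ell$. Since $\pi'$ starts with $i$, taking means in (5) yields

$$D_\ell(x)-D_i(x)\ge V_{\pi'}(x)-V_\pi(x)\ge ES_i(\sigma)-(1-\beta)\gamma_\ell.$$

Here $ES_i(\sigma)$ is the numerator in (2). Let the ratio in (2) approach $\gamma_i\le0$. Its denominator is at most $1/(1-\beta)$, so

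$$D_\ell(x)-D_i(x)\ge\frac{\gamma_i}{1-\beta}-(1-\beta)\gamma_\ell.\tag{6}$$

Finally, let $i$ be any bandit of greatest index, so that $\gamma_i=0$. Then (6) reads $D_\ell(x)\ge D_i(x)+(1-\beta)|\gamma_\ell|$ for every $\ell$. Hence $D_i(x)=\min_\ell D_\ell(x)=0$, while $D_\ell(x)>0$ whenever $\gamma_\ell<0$. □

## 3. Relation to earlier proofs

The closest predecessor is the interchange proof of Gittins and Jones (1974), in the form given by Varaiya, Walrand and Buyukkoc (1985). The policy $\pi'$ is theirs. Moving a block of plays forward changes the discount factors of the displaced rewards by random amounts. Their proof keeps track of the old and new epochs and controls the difference with a lemma on sums with decreasing random weights. With lifetimes attached to the bandits, a play is either paid in full or not paid. That calculation and that lemma are then replaced by the two cases of (5) and the definition of the index.

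Weber (1992) uses a charge that falls with the running minimum of a bandit's index. His proof needs the optimal stopping rule for one bandit at each level of charge. It then shows that successive charges join into a fair game, that interruptions cannot make this game profitable, and that the index policy collects the charges in the best order. Our shift of the rewards uses his idea of a fair charge, and Remark 1 is a fixed-charge form of his observation that no bandit can yield a profit. The stopping rule, the changing charges and their rearrangement are not needed.

Whittle (1980) solves the one-bandit problem for every retirement reward. He uses convexity in that reward to assemble a candidate value function, and verifies the optimality equation. Scully and Terenin (2025) give a streamlined probabilistic version, in which the candidate is an expected maximum of surrogate values. Section 2 uses no one-bandit value function and constructs no candidate. It does not require the supremum in (2) to be attained, and its comparison evaluates the indices only at the fixed state $x$.

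Tsitsiklis (1994) gives a particularly elementary proof by induction on the number of states. That argument, like the polyhedral one of Bertsimas and Niño-Mora (1996), is for finite state spaces. It therefore does not directly cover, for example, Bayesian Bernoulli bandits with beta priors. Frostig and Weiss (2016) compare the classical approaches in detail.

The other devices used here are also known. Reading a discount factor as a survival probability is classical; see Sonin (2008) for its relation to the index. Games that end when one of several chains halts are treated by Dumitriu, Tetali and Winkler (2003), Cowan, Katehakis and Ross (2023), and Scully and Terenin (2025). Stopping times for one bandit that may depend on everything about the others belong to the multiparameter formulation of Mandelbaum (1986). The contribution of this paper is to combine these devices with the interchange so that it reduces to identity (5).

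## 4. Bounds on suboptimality

Inequality (6) also measures the cost of departing from the index policy. For any policy $\pi$, define the expected discounted index shortfall

$$L_\pi(x)=E_\pi\sum_{t\ge0}\beta^t\Big(\max_iG_i(x_i(t))-G_{j(t)}\big(x_{j(t)}(t)\big)\Big).$$

The indices are bounded, and they are measurable. To see the latter, pair bandit $j$ with a bandit that always pays $c$. Section 2 identifies $\{\gamma_j\ge c\}$ with the measurable set $\{D_j=0\}$ for that pair.

**THEOREM 2.** *In the model of Section 1, every policy satisfies*

$$(1-\beta)^2L_\pi(x)\le V(x)-V_\pi(x)\le L_\pi(x).\tag{7}$$

*For each $\beta$, both constants are best possible.*

The upper bound is due to Glazebrook (1982) and is Theorem 3 of Weber (1992). The lower bound can also be deduced from the optimality of the index policy by attaching a bonus to one play. That device is used to prove necessity in *Off-Path Experimentation and Equilibrium Selection* (2026, Appendix K.1).

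**PROOF.** Fix $x$ and $j$, and shift the rewards as in Section 2, which changes no difference of indices. Apply (6) first with $\ell=j$ and $\gamma_i=0$, and then with $i=j$ and $\gamma_\ell=0$. This gives

$$(1-\beta)^2\Big(\max_iG_i(x_i)-G_j(x_j)\Big)\le D_j(x)\le\max_iG_i(x_i)-G_j(x_j).$$

Substitution in (3) proves (7).

For equality on the left, take two bandits with reward sequences $1,0,0,\ldots$ and $0,0,0,\ldots$. Play the second once and the first thereafter. The loss is $1-\beta$, and $L_\pi=1/(1-\beta)$.

For equality on the right, take the sequences $1,1,1,\ldots$ and $0,1,1,\ldots$, for which initially $\gamma_1=1$ and $\gamma_2=\beta$. Always play the second. The loss and $L_\pi$ both equal $1$. □

## 5. Conclusion

For discounted Markov bandits with bounded rewards, one pathwise comparison gives both directions of the index theorem and sharp bounds on the cost of departing from it. The only property of the index that it uses is the definition. The proofs of Whittle and Weber also produce a formula for the optimal value, from which Weber derives submodularity in the set of available bandits. The present argument does not produce that formula.
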